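\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assm}{Assumption}[section]
\newtheorem{rmrk}{Remark}[section]
\def\rea{\mathbb{R}}
\def\tor{\mathbb{T}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Rm}{Rm}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Which Serial Robot Arms Have Zero Riemann Symbols?\\ A Classification for Solid Links and Aligned Rails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several speed observers for mechanical systems require an inertia matrix with zero Riemann symbols. Koditschek asked in 1985 how large this class is among robots. We answer the question for fixed--base serial arms with any number of revolute and prismatic joints and any mass distribution, under two assumptions: the links are solid bodies, and each prismatic joint preceding the first revolute joint is parallel or perpendicular to its axis. Such an arm has zero Riemann symbols if and only if a constant linear change of coordinates splits its kinetic energy into free masses and at most two cart--pendulums (at most one if all joints are revolute). In particular, it cannot have three independent rotation axes. We also prove that, for solid links, partial linearization by a change of momenta that is periodic in the joint angles covers no additional arm.
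\end{abstract}

\section{Introduction}
\label{sec1}

The main obstacle to estimating the speed of a mechanical system from its position is that the Coriolis and centrifugal forces are quadratic in the unmeasured variable. They can be dominated with dynamically scaled gains \cite{AOV}. Much simpler observers result when they can be removed by a change of coordinates. This is possible if the inertia matrix has \emph{zero Riemann symbols} (ZRS) or, more generally, if the system is \emph{partially linearizable via coordinate changes} (PLvCC) \cite{VEN}. For systems with ZRS, Romero and Ortega \cite{RO} designed a constant--gain observer that adapts to disturbances and to some unknown friction coefficients. They gave three physical examples, pointed out that the design needs the solution of a partial differential equation (PDE), and proposed the PLvCC systems as the next class to study.

The reach of these methods depends on an older question: \emph{which robots have ZRS?} Koditschek \cite{KOD} introduced the linearizing transformations in robotics and left open whether ``any appreciably large class of robots'' admits them. The curvature test was developed in \cite{SPO,BS}, and the PLvCC property was expressed through Killing vector fields in \cite{CM}. These criteria decide the question for one given inertia matrix, and they are commonly regarded as restrictive \cite{JR}. They do not say which kinematic structures can be made to satisfy them by distributing the mass suitably. That design problem has been studied for the stronger requirement of a constant inertia matrix \cite{YT,YA,SEL}. The latter excludes the cart--pendulum, which is well known to have ZRS \cite{VEN}. We know of no earlier classification of the arms with ZRS.

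This paper gives one for serial arms with solid links and aligned base rails. The cart--pendulum, with a cart of one or two dimensions, turns out to be the only nonconstant building block. As a consequence, the PDE of \cite{RO} is solved for the whole class by at most two elliptic integrals. We also show that the PLvCC class, with single--valued transformations, contains no further arm.

Section \ref{sec2} states the problem and the assumptions. Section \ref{sec3} separates the prismatic joints from the revolute ones. The classification is proved in Section \ref{sec4}, and the PLvCC class is treated in Section \ref{sec5}. Section \ref{sec6} contains examples and Section \ref{sec7} lists what remains open.

\emph{Notation.} We write $\partial_j=\partial/\partial q_j$ and identify $\mathbb{C}$ with $\rea^2$. A dot between vectors is the real scalar product, and $\adj$ is the adjugate. An inertia matrix is identified with the metric $dq^\top M(q)\,dq$, and \emph{flat} is a synonym of ZRS. For tangent vectors $U,V$, the number $\Rm(U,V)$ is the sectional curvature of their plane times $|U\wedge V|^2$. A metric is flat if and only if $\Rm\equiv0$.

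\section{Formulation of the Classification Problem}
\label{sec2}

Consider the mechanical system
\begin{equation}
\label{sys}
\dot q=M^{-1}(q)\mathbf p,\qquad \dot{\mathbf p}=-\nabla_qH-\mathfrak R\dot q+\mathbf f,\qquad
H=\tfrac12\mathbf p^\top M^{-1}(q)\mathbf p+\mathcal V(q),
\end{equation}
where $q\in\rea^n$, $\mathfrak R$ is the friction matrix and $\mathbf f$ collects inputs and disturbances. The observer of \cite{RO} needs mappings $T,Q$ with
\begin{equation}
\label{pde}
M^{-1}=TT^\top,\qquad \nabla Q=T^{-1},
\end{equation}
and these exist exactly when $M$ has ZRS \cite{VEN}.

We take \eqref{sys} to be a \emph{serial arm}. Joint $j$ is revolute or prismatic and connects the rigid links $j-1$ and $j$, with link $0$ fixed. Its axis has unit direction $z_j(q)$ and contains a point $o_j(q)$, both fixed in link $j-1$. Let $m$ be the mass measure on the set of material points of links $1,\dots,n$, and let $\one_j$ be the indicator of links $j,\dots,n$. The position $x(q)\in\rea^3$ of a material point satisfies
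\begin{equation}
\label{kin}
\partial_jx=\one_j\,z_j\times(x-o_j)\quad(j\text{ revolute}),\qquad
\partial_jx=\one_j\,z_j\quad(j\text{ prismatic}).
\end{equation}
The inertia matrix is defined by
\begin{equation}
\label{metric}
dq^\top M\,dq=\int|dx|^2\,dm+\sum_{j\ \mathrm{revolute}}J_j\,dq_j^2,
\end{equation}
where the constants $J_j\ge0$ are optional motor inertias.

\begin{assm}[Solid links]
\label{ass1}
Each link is bounded and has finite positive mass, which is not concentrated on a plane.
\end{assm}

\begin{assm}[Aligned rails]
\label{ass2}
Each prismatic joint that precedes the first revolute joint is parallel or perpendicular to the axis of that revolute joint.
\end{assm}

A \emph{cart--pendulum block} is an inertia matrix in coordinates $(\chi,\varphi)\in\rea^d\times\rea$, $d\in\{1,2\}$, of the form
\begin{equation}
\label{block}
\begin{bmatrix}I_d&\kappa(\varphi)\\ \kappa^\top(\varphi)&\iota\end{bmatrix},\qquad
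\kappa(\varphi)=\kappa_0+\kappa_1\cos\varphi+\kappa_2\sin\varphi,
\end{equation}
where $\kappa_1,\kappa_2$ span $\rea^d$ and the constant $\iota$ exceeds $\max|\kappa|^2$.

The problem is to find all arms with ZRS. We prove the following.
\begin{itemize}
\item[(i)] Under Assumptions \ref{ass1} and \ref{ass2}, an arm has ZRS if and only if its inertia matrix consists, in suitable linear coordinates, of an identity block and at most two blocks \eqref{block} (Proposition \ref{pro1}).
\item[(ii)] For revolute arms with solid links and distinct consecutive axes, this amounts to explicit conditions on the axes and on the moments of the links (Proposition \ref{pro2}).
\item[(iii)] Under Assumption \ref{ass1}, an arm is PLvCC with a transformation that is periodic in the joint angles if and only if it has ZRS (Proposition \ref{pro3}).
\end{itemize}

\begin{rmrk}
Assumption \ref{ass1} holds for every body of positive volume and density. Assumption \ref{ass2} is void if the first joint is revolute, and it holds for the usual rails, lifts and gantries.
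\end{rmrk}

\begin{rmrk}
Since $M$ is analytic, ZRS on an open set of configurations implies ZRS everywhere. Joint limits therefore do not enlarge the class in (i) and (ii).
\end{rmrk}

\section{A Suitable Representation of the Kinetic Energy}
\label{sec3}

We use four classical facts.
\begin{itemize}
\item[(F1)] \emph{Gauss equation} \cite{ON}. For a Riemannian submanifold of a possibly indefinite ambient space, with second fundamental form $\mathrm{II}$, the value of $\Rm(U,V)$ is its ambient value plus $\langle \mathrm{II}(U,U),\mathrm{II}(V,V)\rangle-\langle \mathrm{II}(U,V),\mathrm{II}(U,V)\rangle$.
\item[(F2)] On a compact flat manifold, Killing fields and harmonic one--forms are parallel \cite{BOC}.
\item[(F3)] A metric of nonpositive sectional curvature on a torus is flat \cite{LY}.
\item[(F4)] Killing fields of a complete manifold are complete. On a Riemannian $k$--torus, the harmonic one--forms make up a $k$--dimensional space, and each is invariant under the flows of Killing fields \cite{PET}.
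\end{itemize}

Assumption \ref{ass1} has the following consequence, which is proved one link at a time from \eqref{kin}:
\begin{equation}
\label{rest}
\textstyle\sum_k c_k\partial_kx=0\ \text{ on links }1,\dots,j\quad\Longrightarrow\quad c_1=\dots=c_j=0 .
\end{equation}
In particular $M>0$.

\begin{lemma}
\label{lem1}
If an arm satisfies Assumption \ref{ass1} and has ZRS, then each prismatic axis is parallel to all the revolute axes that precede it. Its direction is therefore constant.
\end{lemma}

\begin{proof}
By \eqref{metric}, $q\mapsto(x(q),(\sqrt{J_k}\,q_k)_k)$ is an isometric immersion into a Euclidean space. This space can be taken finite dimensional, because $x(q)\in L^2(m)$ is an affine function on each link.

Let $j$ be prismatic and $i<j$ revolute. Since $\partial_j^2x=0$, we have $\mathrm{II}(\partial_j,\partial_j)=0$. Flatness and (F1) then give $\mathrm{II}(\partial_i,\partial_j)=0$, so that
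$$
\one_j\,z_i\times z_j=\partial_i\partial_jx=\textstyle\sum_kc_k\partial_kx
$$
for some numbers $c_k$. By \eqref{rest}, $c_k=0$ for $k<j$. On link $j$ the identity reads $z_i\times z_j=c_jz_j$. Hence $\partial_iz_j=z_i\times z_j=0$.
\end{proof}

Suppose that all prismatic directions are constant. Let $s$ be the vector of prismatic coordinates, $\tor$ the torus of revolute coordinates, and $x^0=x|_{s=0}$. Then $x=x^0+\sum_js_j\one_jz_j$, and
\begin{equation}
\label{full}
dq^\top M\,dq=ds^\top K\,ds+2\,ds^\top dh+g_0,
\end{equation}
where
$$
K_{ij}=z_i\cdot z_j\int\one_i\one_j\,dm,\qquad h_j=z_j\cdot\int\one_jx^0\,dm,\qquad g_0=\int|dx^0|^2dm+\sum J_j\,dq_j^2 .
$$
The matrix $K$ is constant and positive definite, while $h$ and $g_0$ are defined on $\tor$. Completing the square, as in Routh reduction, gives
\begin{equation}
\label{split}
dq^\top M\,dq=d\bar s^\top K\,d\bar s+\bar g,\qquad \bar s=s+K^{-1}h,\qquad \bar g=g_0-dh^\top K^{-1}dh .
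\end{equation}
The configuration manifold is thus the Riemannian product of a Euclidean space and $(\tor,\bar g)$. In particular, $M$ is flat if and only if $\bar g$ is.

\section{Arms with Zero Riemann Symbols}
\label{sec4}

An arm without revolute joints has constant inertia. In Subsections \ref{sub1}--\ref{sub3} we consider an arm that has a revolute joint, satisfies Assumptions \ref{ass1} and \ref{ass2}, and has ZRS.

Let $a$ be the first revolute joint. We call its constant direction $e=z_a$ \emph{vertical}, with no reference to gravity. Put the origin on its axis (at $s=0$) and write $x^0=(y,\zeta)\in\mathbb C\times\rea$ for the horizontal and vertical components. By Lemma \ref{lem1} and Assumption \ref{ass2}, each prismatic joint is vertical or horizontal, and the horizontal ones precede $a$.

\subsection{Recovering the rotational symmetry}
\label{sub1}

The matrix $K$ has a vertical block $K_V$, a horizontal block $K_H$, and no cross terms. Let the columns of $Z$ be the horizontal prismatic directions, as vectors of $\rea^2$, and let $c=\int\one_a\,y\,dm$. Then $dh_H=Z^\top dc$, and
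\begin{equation}
\label{gw}
\bar g=g-dc^\top W\,dc,\qquad g=g_0-dh_V^\top K_V^{-1}dh_V,\qquad W=ZK_H^{-1}Z^\top\ge0 .
\end{equation}
Adding $t$ to $q_a$ preserves the metric $g$ and multiplies $c$ by $e^{it}$. So $X=\partial_a$ is a Killing field of $g$, although it need not be one of $\bar g$. The next lemma transfers flatness to the symmetric metric $g$.

\begin{lemma}
\label{lem2}
The metric $g$ is flat. If there is a horizontal prismatic joint, then moreover the $g$--Hessian of $\nu\cdot c$ has rank at most one, at every point and for every $\nu\in\rea^2$.
\end{lemma}

\begin{proof}
Without horizontal joints $g=\bar g$. Otherwise, let $j$ be the last horizontal joint and $m_j=\int\one_j\,dm$.

We first show that $W$ is not a multiple of the identity. By \eqref{rest}, $s_H^\top K_Hs_H\ge m_j|Zs_H|^2$, with equality exactly when all entries of $s_H$ other than $s_j$ vanish. Hence
$$
\nu^\top W\nu=\max_{s_H}\big(2\nu\cdot Zs_H-s_H^\top K_Hs_H\big)\le|\nu|^2/m_j,
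$$
with equality exactly when $\nu$ is parallel to $z_j$. The eigenvalues $w_1,w_2\ge0$ of $W$ are therefore distinct. Put $\delta=w_1w_2$.

Let $W_t$ be the conjugate of $W$ by the rotation through the angle $t$. Translating $q_a$ in \eqref{gw} shows that $g-dc^\top W_t\,dc$ is a flat Riemannian metric \emph{for every} $t$. Fix a point and tangent vectors $U,V$. Let $\rho=\Rm_g(U,V)$, let $\Gamma=dc\,g^{-1}dc^\top\in\rea^{2\times2}$ have eigenvalues $\gamma_1,\gamma_2\ge0$, and define the symmetric $2\times2$ matrix $S$ by
$$
\nu^\top S\nu=H_\nu(U,U)H_\nu(V,V)-H_\nu(U,V)^2,\qquad H_\nu=\Hess_g(\nu\cdot c).
$$
Positivity of the metrics means that the eigenvalues of $\Gamma W_t$ are less than one. Choosing $t$ so as to align the eigenvectors of the two matrices gives $w_i\gamma_k<1$ for all $i,k$.

The metric $g-dc^\top W_t\,dc$ is induced on the graph of $W_t^{1/2}c$ in the product of $(\tor,g)$ with a negative definite plane. Its second fundamental form is the normal part of $(0,W_t^{1/2}\Hess c)$. The normal parts of two vectors $(0,\xi)$ and $(0,\tilde\xi)$ have scalar product $-\xi^\top(I-W_t^{1/2}\Gamma W_t^{1/2})^{-1}\tilde\xi$. By (F1), flatness gives $\rho=\tr(N_tS)$, where
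$$
N_t=W_t(I-\Gamma W_t)^{-1}=\frac{W_t-\delta\adj\Gamma}{1-\tr(\Gamma W_t)+\delta\gamma_1\gamma_2}.
$$
Clearing the denominator, we get
\begin{equation}
\label{trace}
\tr\big(W_t(S+\rho\Gamma)\big)=\rho(1+\delta\gamma_1\gamma_2)+\delta\tr(S\adj\Gamma).
\end{equation}
The right side does not depend on $t$, and $w_1\ne w_2$. Hence $S+\rho\Gamma=\sigma I$ for some number $\sigma$. Substitution in \eqref{trace} yields $\sigma D=\rho(1-\delta\gamma_1\gamma_2)$, where
$$
D=w_1(1-w_2\gamma_1)+w_2(1-w_1\gamma_2)>0 .
$$
The eigenvalues of $S$ are thus
\begin{equation}
\label{eig}
\sigma-\rho\gamma_k=\rho\,\frac{(1-w_1\gamma_k)(1-w_2\gamma_k)}{D},\qquad k=1,2,
\end{equation}
and both have the sign of $\rho$. Since $H_\nu(U,U)$ is linear in $\nu$, it vanishes for some $\nu\ne0$, and then $\nu^\top S\nu\le0$. It follows that $\rho\le0$.

So $g$ has nonpositive curvature, and it is flat by (F3). Now \eqref{eig} gives $S=0$ for all $U,V$, which is the statement about the rank.
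\end{proof}

By (F2), $X$ is parallel for $g$. Hence the one--form
$$
g(X,\cdot)=\im\int\bar y\,dy\,dm+J_a\,dq_a
$$
is closed. With $\langle f,\tilde f\rangle=\int\one_a\bar f\tilde f\,dm$, this says that for all revolute $j,k$
\begin{equation}
\label{iso}
\im\langle\partial_jy,\partial_ky\rangle=e\cdot C_{jk}=0,\qquad C_{jk}:=\int\partial_jx^0\times\partial_kx^0\,dm .
\end{equation}

\subsection{Directions of the revolute axes}
\label{sub2}

Let $b$ be the first revolute joint that is not vertical, if there is one. The angle $\alpha\in(0,\pi)$ between $z_b$ and $e$ is constant, because all earlier revolute axes are vertical.

\begin{lemma}
\label{lem3}
The joints $b,\dots,n$ are revolute and have parallel axes.
\end{lemma}

\begin{proof}
Let $k>b$. If joint $k$ were prismatic, it would be parallel to both $e$ and $z_b$ by Lemma \ref{lem1}. So it is revolute.

When $q_b$ varies, the vector $C_{bk}$ rotates about $z_b$. By \eqref{iso} it stays orthogonal to $e$, which is not parallel to $z_b$. Hence $C_{bk}$ is parallel to $z_b$. Put $\nu=z_b\times z_k$ and $\beta=\nu\cdot(x^0-o_k)$. From \eqref{kin} and the Binet--Cauchy identity,
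$$
0=\nu\cdot C_{bk}=\int\one_k\,\beta\,\big(\beta+\nu\cdot(o_k-o_b)\big)\,dm .
$$
Adding $\pi$ to $q_k$ leaves $\nu$, $o_b$ and $o_k$ unchanged, and reverses the sign of $\beta$ on links $k,\dots,n$. The sum of the two identities is $2\int\one_k\beta^2dm=0$. Link $k$ is not contained in a plane, so $\nu=0$.
\end{proof}

\subsection{Conditions on the mass distribution}
\label{sub3}

The revolute joints now form two groups: the vertical ones, $\mathcal R_1$, and the possibly empty set $\mathcal R_2=\{b,\dots,n\}$. Orient the axes within each group alike. Let $\theta_j$ be the sum of the $q_i$ with $i\le j$ in the group of $j$. Let $\ell$ be the last element of $\mathcal R_1$ and $\psi=\theta_\ell$.

Choose the horizontal coordinates so that $z_b=(0,-\sin\alpha,\cos\alpha)$ at $q=0$. Identify the plane normal to this vector with $\mathbb C$ through the basis $(1,0,0)$, $(0,\cos\alpha,\sin\alpha)$. Composing the rotations gives, on links $a,\dots,n$,
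\begin{equation}
\label{four}
\begin{aligned}
y&=\sum_{j\in\mathcal R_1}A_je^{i\theta_j}+e^{i\psi}\sum_{k\in\mathcal R_2}\big(\omega_+B_ke^{i\theta_k}+\omega_-\bar B_ke^{-i\theta_k}\big),\\
\zeta&=\zeta_0+\sin\alpha\sum_{k\in\mathcal R_2}\im(B_ke^{i\theta_k}),\qquad \omega_\pm=\tfrac12(1\pm\cos\alpha)\neq0 .
\end{aligned}
\end{equation}
Here $\zeta_0$, $A_j$ and $B_k$ depend only on the material point. The last two are read off at $q=0$ as follows.
\begin{itemize}
\item $B_k$ is zero before link $k$. On link $k$ it is the normal vector from axis $k$ to the point. On later links it is the constant normal vector $L_k$ from axis $k$ to axis $k+1$.
\item $A_j$ is zero before link $j$. From link $j$ up to the next revolute joint, it is the horizontal vector from axis $j$ to the point. On later links, for $j\ne\ell$, it is the constant horizontal vector $L_j$ from axis $j$ to the next revolute axis.
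\item On links $b,\dots,n$, $A_\ell$ is the horizontal vector from axis $\ell$ to the orthogonal projection of the point on axis $b$.
\end{itemize}

\begin{lemma}
\label{lem4}
The functions $A_j$, $B_k$, $\bar B_k$ are pairwise orthogonal, except possibly for the pairs $(A_\ell,B_k)$ and $(A_\ell,\bar B_k)$. These satisfy
\begin{equation}
\label{rel}
\eta_k:=\omega_+\langle A_\ell,B_k\rangle=-\omega_-\langle\bar B_k,A_\ell\rangle .
\end{equation}
These relations imply that, for a constant metric $G_0$,
\begin{equation}
\label{g0}
g_0=G_0+4\sum_{k\in\mathcal R_2}\re(\eta_ke^{i\theta_k})\,d\psi\,d\theta_k .
\end{equation}
\end{lemma}

\begin{proof}
Write $y=\sum_\mu Y_\mu e^{i\mu\cdot\theta}$. With $\varepsilon_j$ the standard basis vectors, the frequencies are $\varepsilon_j$ for $j\in\mathcal R_1$ and $\varepsilon_\ell\pm\varepsilon_k$ for $k\in\mathcal R_2$. Condition \eqref{iso} reads
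$$
\sum_{\mu,\nu}\langle Y_\mu,Y_\nu\rangle\,e^{i(\nu-\mu)\cdot\theta}\,\mu\wedge\nu=0 .
$$
We collect the terms with the same difference $\nu-\mu\ne0$. Distinct frequencies are linearly independent, so a pair that shares its difference with no other pair has $\langle Y_\mu,Y_\nu\rangle=0$. This covers all pairs containing some $\varepsilon_j$ with $j\ne\ell$.

The remaining pairs are $(\varepsilon_\ell+\delta_1,\varepsilon_\ell+\delta_2)$ with distinct $\delta_1,\delta_2\in\{0\}\cup\{\pm\varepsilon_k:k\in\mathcal R_2\}$. Such a pair shares its difference only with $(\varepsilon_\ell-\delta_2,\varepsilon_\ell-\delta_1)$. The two bivectors are
$$
\varepsilon_\ell\wedge(\delta_2-\delta_1)\pm\delta_1\wedge\delta_2 .
$$
If $\delta_1\wedge\delta_2\ne0$, they are independent and both coefficients vanish. If $\delta_1=-\delta_2$, the two pairs coincide and the coefficient vanishes. If $\delta_1$ or $\delta_2$ is zero, we obtain \eqref{rel} or its conjugate.

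The nonconstant part of $\langle dy,dy\rangle$ is now
$$
2\sum_k\re(\eta_ke^{i\theta_k})\big[d\psi(d\psi+d\theta_k)-d\psi(d\psi-d\theta_k)\big],
$$
and $\int d\zeta^2\,dm=\frac12\sin^2\alpha\sum_k\langle B_k,B_k\rangle\,d\theta_k^2$. This proves \eqref{g0}.
\end{proof}

Let $\tau=\sum_j(e\cdot z_j)s_j$ be the total vertical prismatic displacement, and let $\beta_k=\int B_k\,dm$. All prismatic joints precede $b$, so \eqref{full}, \eqref{four} and \eqref{g0} give
\begin{equation}
\label{almost}
\begin{aligned}
dq^\top M\,dq&=G+2\sum_{k\in\mathcal R_2}d\theta_k\,v_k(\theta_k)+2\,(Z\,ds_H)\cdot dc,\\
v_k(\theta_k)&=2\re(\eta_ke^{i\theta_k})\,d\psi+\sin\alpha\,\re(\beta_ke^{i\theta_k})\,d\tau .
\end{aligned}
\end{equation}
The constant metric $G=ds^\top K\,ds+G_0$ is the average of $M$ over $\tor$, so it is positive definite.

\subsection{The normal form}
\label{sub4}

One more lemma is needed, which does not refer to robots.

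\begin{lemma}
\label{lem5}
Consider a Riemannian metric $G+2\sum_kd\theta_k\,v_k(\theta_k)$ on a vector space. Here $G$ is constant, the $\theta_k$ are independent linear functions, and each $v_k$ is a smooth covector--valued function of one variable. Let $(\cdot,\cdot)$ denote the dual metric.
\begin{itemize}
\item[(a)] The metric is flat if and only if $(v_k',v_l')\equiv0$ for all $k\ne l$.
\item[(b)] A linear function $\phi$ has $\Hess\phi=-\sum_k(d\phi,v_k')\,d\theta_k^2$.
\item[(c)] Let $v_k=f(\theta_k)\xi$, with $f$ analytic and nonconstant and $\xi\neq0$ a constant covector. If a constant covector $\lambda$ satisfies $(\xi,\lambda)\equiv0$, then $(d\theta_k,\lambda)\equiv0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $U_k=d\theta_k(U)$. The Christoffel symbols of the first kind form the covector $[U,V]_1=\sum_kU_kV_kv_k'$, which gives (b). In the curvature the terms containing $v_k''$ cancel, leaving
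$$
\Rm(U,V)=([U,V]_1,[U,V]_1)-([U,U]_1,[V,V]_1)=-\sum_{k<l}(v_k',v_l')(U_kV_l-U_lV_k)^2 .
$$
This gives (a). For (c), differentiate $(\xi,\lambda)\equiv0$ with respect to $\theta_k$:
$$
0=-f'\big[(\xi,\xi)(d\theta_k,\lambda)+(\xi,d\theta_k)(\xi,\lambda)\big]=-f'(\xi,\xi)(d\theta_k,\lambda).
$$
The zeros of $f'$ are isolated, so the claim follows by continuity.
\end{proof}

\begin{prop}
\label{pro1}
Let a serial arm satisfy Assumptions \ref{ass1} and \ref{ass2}. It has ZRS if and only if a constant linear change of coordinates makes its inertia matrix block diagonal, with an identity block (possibly empty) and at most two cart--pendulum blocks \eqref{block}. In that case:
\begin{itemize}
\item[(a)] The revolute joints form at most two consecutive groups with parallel axes, and each prismatic axis is parallel to all the revolute axes that precede it.
\item[(b)] If all joints are revolute, at most one cart--pendulum block is needed, with $d=1$.
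\item[(c)] In the new coordinates, \eqref{pde} is solved by the mapping $Q$ that keeps the coordinates of the identity block and is given on each cart--pendulum block by
\begin{equation}
\label{Q}
(\chi,\varphi)\mapsto\Big(\chi+\kappa_0\varphi+\kappa_1\sin\varphi-\kappa_2\cos\varphi,\ \int_0^\varphi\sqrt{\iota-|\kappa(t)|^2}\,dt\Big).
\end{equation}
\end{itemize}
\end{prop}

\begin{proof}
The metric \eqref{block} equals $|d\chi+\kappa\,d\varphi|^2+(\iota-|\kappa|^2)\,d\varphi^2$, which is $|dQ|^2$ for \eqref{Q}. This proves sufficiency and (c).

Suppose now that the arm has ZRS and has a revolute joint. Statement (a) follows from Lemmas \ref{lem1} and \ref{lem3}. We claim that the metric has the form $G+2\sum d\theta_k\,v_k(\theta_k)$ with at most two nonzero terms, that each $v_k$ is a first harmonic in $\theta_k$, and that the spaces
$$
E_k=\mathrm{span}\{d\theta_k,\ \text{values of }v_k\}
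$$
are orthogonal for $G^{-1}$. Call $k\in\mathcal R_2$ \emph{active} if $v_k\not\equiv0$ in \eqref{almost}.

\emph{Case 1: there is no horizontal prismatic joint, or $c\equiv0$.} The last term of the metric in \eqref{almost} is absent. By Lemma \ref{lem5}(a), the $v_k'$ are pairwise orthogonal for all values of the angles. They lie in $\mathrm{span}\{d\psi,d\tau\}$, so at most two indices are active. If all joints are revolute then $d\tau=0$, so at most one index is active and its $v_k$ is a multiple of $d\psi$.

Suppose that $k\ne l$ are active. If the values of $v_k'$ spanned the plane, then $v_k'$, being a first harmonic, would take every direction in it. That includes the direction of a nonzero value of $v_l'$, which contradicts orthogonality. Thus $v_k=f_k(\theta_k)\xi_k$, and likewise $v_l=f_l(\theta_l)\xi_l$, with $(\xi_k,\xi_l)\equiv0$. Three applications of Lemma \ref{lem5}(c) give
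$$
(d\theta_k,\xi_l)\equiv(\xi_k,d\theta_l)\equiv(d\theta_k,d\theta_l)\equiv0 .
$$
At a point where $f_k=f_l=0$ the metric is $G$. This proves the claim in Case 1.

\emph{Case 2: there is a horizontal prismatic joint and $c\not\equiv0$.} Since $X$ is $g$--parallel and $Xc=ic$, we have
$$
\Hess c\,(X,\cdot)=i\,dc,\qquad \Hess c\,(X,X)=-c .
$$
At a given point take $\nu=ic$ in Lemma \ref{lem2}. Then $H_\nu(X,X)=0$, and the rank condition forces $0=H_\nu(X,\cdot)=c\cdot dc$. So $|c|$ is a nonzero constant.

A trigonometric polynomial of constant nonzero modulus is a unit in the ring of Laurent polynomials, hence a monomial. By \eqref{four}, the coefficients of $c$ at $\varepsilon_\ell\pm\varepsilon_k$ are $\omega_+\beta_k$ and $\omega_-\bar\beta_k$, and these vanish together. Therefore all $\beta_k$ are zero, and $c=c_0e^{i\theta_j}$ for one $j\in\mathcal R_1$. The last term of the metric in \eqref{almost} becomes $2\,d\theta_j\,v_j(\theta_j)$, with $v_j=(ic_0e^{i\theta_j})\cdot Z\,ds_H$.

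Since the $\beta_k$ vanish, $h_V$ is constant and $g=g_0$. Apply Lemma \ref{lem5} to this flat metric, written as in \eqref{g0}. All $v_k$ with $k\in\mathcal R_2$ are multiples of $d\psi$, so at most one $k$ is active. If none is, the claim is proved. If $k$ is active, Lemma \ref{lem5}(b) gives
$$
H_\nu=-(\nu\cdot c)\,d\theta_j^2-(\nu\cdot ic)\,(d\theta_j,v_k')\,d\theta_k^2 .
$$
This has rank at most one for every $\nu$, so $(d\theta_j,d\psi)\equiv0$. By Lemma \ref{lem5}(c), also $(d\theta_j,d\theta_k)\equiv0$. Evaluating at a zero of $v_k$, we see that $d\theta_j$ is orthogonal to $E_k$ for $G_0^{-1}$. Since $G=ds^\top K\,ds+G_0$, the values of $v_j$ are orthogonal to $E_k$ as well. This proves the claim in Case 2.

To finish, note that in each case $d\theta_k$ is not in the span of the values of $v_k$, and that this span has dimension $d\le2$. For each $E_k$, take $\varphi=\theta_k$ and linear coordinates $\chi\in\rea^d$ whose differentials span those values. Complete them with coordinates whose differentials are an orthonormal basis of the $G^{-1}$--orthogonal complement of the spaces $E_k$. Then $G^{-1}$, and hence $G$, is block diagonal, and each term $2\,d\theta_k\,v_k$ stays in its own block. A linear change of $\chi$ brings that block to the form \eqref{block}. Statement (b) was obtained in Case 1.
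\end{proof}

\begin{rmrk}
The radicand in \eqref{Q} is a trigonometric polynomial of degree at most two, so the integral is elliptic or elementary. The cart--pendulum is mentioned in \cite{RO} as a case where \eqref{pde} has no explicit solution. For the arms considered here, no worse difficulty occurs.
\end{rmrk}

\subsection{Design conditions for revolute arms}
\label{sub5}

Consider an arm with revolute joints only, whose axes $1,\dots,\ell$ are parallel, with $\ell\le n$ maximal, and whose axes $\ell+1,\dots,n$ are parallel. The expansion \eqref{four} is then valid whether or not the arm is flat. On links $\ell+1,\dots,n$ we have
$$
A_\ell=\Lambda-i\,t\sin\alpha .
$$
Here $\Lambda$ is the signed distance between axes $\ell$ and $\ell+1$, and $t$ is the coordinate along axis $\ell+1$, measured from their common normal. Define the products of inertia $P_k=\int t\,B_k\,dm$.

\begin{prop}
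\label{pro2}
Let all joints be revolute, let Assumption \ref{ass1} hold, and suppose that no two consecutive axes coincide. The arm has ZRS if and only if its axes are arranged as above and:
\begin{itemize}
\item[(C1)] $\int A_j\,dm=0$ for $2\le j\le\ell$, and $\beta_k=0$ for $k\ge\ell+2$. If $2\le\ell<n$, also $\beta_{\ell+1}=0$.
\item[(C2)] $\int B_k^2\,dm=0$ for $k>\ell$.
\item[(C3)] $\Lambda\beta_k+i\sin\alpha\cos\alpha\,P_k=0$ for $k>\ell$.
\item[(C4)] $P_k\ne0$ for at most one $k>\ell$.
\end{itemize}
When these hold, $M$ is constant if and only if all $P_k$ vanish.
\end{prop}

\begin{proof}
The arrangement of the axes is necessary by Lemma \ref{lem3}. For $j<j'\le\ell$ and $\ell<k<k'$ we have
$$
\langle A_j,A_{j'}\rangle=\bar L_j\int A_{j'}\,dm,\qquad
\langle B_k,B_{k'}\rangle=\bar L_k\beta_{k'},\qquad
\langle\bar B_k,B_{k'}\rangle=L_k\beta_{k'} .
$$
For $j<\ell<k$ we have $\langle A_j,B_k\rangle=\bar L_j\beta_k$ and $\langle A_j,\bar B_k\rangle=\bar L_j\bar\beta_k$. Also $\langle\bar B_k,B_k\rangle=\int B_k^2\,dm$. All the vectors $L_j$, $L_k$ are nonzero, so the orthogonality relations of Lemma \ref{lem4} are equivalent to (C1) and (C2).

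Next, $\langle A_\ell,B_k\rangle=\Lambda\beta_k+i\sin\alpha\,P_k$ and $\langle\bar B_k,A_\ell\rangle=\Lambda\beta_k-i\sin\alpha\,P_k$. So \eqref{rel} is equivalent to (C3), and then $\eta_k=\frac i2\sin^3\!\alpha\,P_k$.

Thus (C1)--(C3) are necessary, and they imply that the metric is \eqref{g0}. By Lemma \ref{lem5}(a), that metric is flat exactly when (C4) holds. It is constant exactly when all $\eta_k$ vanish.
\end{proof}

\begin{rmrk}
Condition (C1) is counterbalancing: it places the center of mass of the links beyond a joint on the axis of that joint. Condition (C2) concerns link $k$, with the later links replaced by a point mass on axis $k+1$. It requires the second moments of this body about axis $k$ to be isotropic in the normal plane.
\end{rmrk}

\section{Partially Linearizable Arms}
\label{sec5}

System \eqref{sys} is PLvCC if there is a smooth invertible matrix $\Psi(q)$ such that the dynamics are affine in the new momenta $\Psi^\top(q)\mathbf p$ \cite{VEN}. We call $\Psi$ \emph{single valued} if it is $2\pi$--periodic in the revolute coordinates, that is, if it depends only on the physical configuration.

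The quadratic term in the derivative of a new momentum is its Poisson bracket with the kinetic energy. It vanishes exactly when the corresponding column of $\Psi$ is a Killing field, as observed in \cite{CM}. For general mechanical systems this is weaker than ZRS, a freely rotating rigid body being an example.

\begin{prop}
\label{pro3}
A serial arm that satisfies Assumption \ref{ass1} is PLvCC with a single--valued $\Psi$ if and only if it has ZRS.
\end{prop}

\begin{proof}
Let $\mathcal C$ be the configuration manifold, which is the product of $\tor$ and the space of prismatic coordinates. If the arm has ZRS, then \eqref{split} holds by Lemma \ref{lem1}. The flat torus $(\tor,\bar g)$ has a parallel frame by (F2) and (F4). So $\mathcal C$ has one too, and parallel fields are Killing.

Conversely, suppose that $\mathcal C$ has a frame of Killing fields. We first show that the prismatic directions are constant. Let $\bar x_j$ be the center of mass of link $j$, with $\bar x_0=0$. By \eqref{metric}, $\bar x_j$ is Lipschitz for the Riemannian distance. For a prismatic joint $j$, the vector $\bar x_j-\bar x_{j-1}-q_jz_j$ is fixed in link $j-1$ and so has constant length. Hence, for some constant $c_1$,
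\begin{equation}
\label{lip}
|q_jz_j(q)-\tilde q_jz_j(\tilde q)|\le c_1\big(1+\mathrm{dist}(q,\tilde q)\big),\qquad q,\tilde q\in\mathcal C .
\end{equation}
In particular, closed bounded sets are compact and $\mathcal C$ is complete. By (F4), the flows of the frame generate a transitive group of isometries, each homotopic to the identity.

Given $q$, use one of these isometries to move the torus $\{s=0\}$ so that it contains $q$. The image has the same diameter as the original torus. Its projection on $\tor$ is onto, because a self--map of $\tor$ homotopic to the identity has degree one. Thus every value of the revolute angles is attained at some $\tilde q$ within a fixed distance of $q$.

The direction $z_j$ depends only on the revolute angles. Fix the angles of $q$ and of $\tilde q$, and let $q_j\to\infty$. By \eqref{lip}, $q_j\,z_j(q)\times z_j(\tilde q)$ stays bounded, so $z_j(q)$ and $z_j(\tilde q)$ are parallel. By continuity, $z_j$ is constant.

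The product decomposition \eqref{split} now applies. Along $\{\bar s=0\}$, the components of the Killing fields tangent to $\tor$ are Killing fields of $\bar g$, and they span every tangent space. By (F4), the pointwise scalar products of the harmonic one--forms of $\bar g$ are constant. An orthonormal basis of these forms is therefore a closed orthonormal coframe. Hence $\bar g$ is flat, and so is $M$.
\end{proof}

\section{Physical Examples}
\label{sec6}

\subsection{Arms with a wrist or a radial slider}

By Proposition \ref{pro1}(a), the revolute axes of a flat arm span at most a plane. So, under Assumptions \ref{ass1} and \ref{ass2}, \emph{an arm that can give its last link an arbitrary angular velocity at some configuration does not have ZRS.} By Proposition \ref{pro3} it is not PLvCC with a single--valued $\Psi$ either. No counterweights or motor inertias can change this. The conclusion applies to the usual six-- and seven--axis manipulators. Lemma \ref{lem1} excludes cylindrical and polar arms as well.

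\subsection{Planar, Furuta and elbow arms}

For a planar revolute arm with distinct consecutive axes, $\ell=n$ in Proposition \ref{pro2}. It has ZRS exactly when it is counterbalanced, and then $M$ is constant.

The Furuta pendulum has $n=2$, $\ell=1$, $\alpha=\pi/2$ and $\Lambda=0$. The only condition is $\int B_2^2\,dm=0$. If it holds and $P_2\ne0$, the arm is flat and its inertia is not constant.

For the elbow manipulator, with $n=3$ and the same $\ell$, $\alpha$ and $\Lambda$, the conditions are
$$
\beta_3=0,\qquad\int B_2^2\,dm=\int B_3^2\,dm=0,\qquad P_2P_3=0 .
$$

\subsection{An elbow manipulator on a lift}

Mount the elbow manipulator on a vertical prismatic joint, so that $\mathcal R_2=\{3,4\}$, and take all $J_j=0$. Choose the links so that
$$
\int B_3^2\,dm=\int B_4^2\,dm=0,\qquad \beta_4=P_3=0,\qquad \beta_3\ne0,\qquad P_4\ne0 .
$$
Solid links with these moments exist. Indeed, the remaining second moments, those of $|B_k|^2$ and $t^2$ on link $k$, can be taken large enough to make each covariance matrix positive definite. The relations of Lemma \ref{lem4} then hold, and \eqref{almost} becomes
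$$
\big[G_\tau\,d\tau^2+2\re(\beta_3e^{i\theta_3})\,d\tau\,d\theta_3+G_3\,d\theta_3^2\big]
+\big[G_\psi\,d\psi^2+2\re(iP_4e^{i\theta_4})\,d\psi\,d\theta_4+G_4\,d\theta_4^2\big],
$$
with positive constants $G_\tau,G_3,G_\psi,G_4$. The bound of two blocks in Proposition \ref{pro1} is thus attained.

\subsection{Idealized models}

The spider crane and the planar redundant manipulator of \cite{RO} are idealized models outside Assumption \ref{ass1}, but they have the same normal form. Each contains one block \eqref{block} with $d=2$, where $\varphi=q_3$ for the crane and $\varphi=q_1+q_2$ for the manipulator. The Jacobian of \eqref{Q} is upper triangular, in agreement with the factorization found for the crane in \cite{RO}.

Some condition like Assumption \ref{ass1} is nevertheless needed. A point mass on a massless planar polar arm has the metric $m(q_2^2\,dq_1^2+dq_2^2)$. This is flat for $q_2\ne0$, although the slider is not parallel to the revolute axis.

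\section{Future Research}
\label{sec7}

Two questions about serial arms are not settled here. The first concerns base rails that are oblique to the first revolute axis. Lemma \ref{lem1} and Proposition \ref{pro3} cover them, but the proof of Lemma \ref{lem2} does not, because $W$ then couples horizontal and vertical motion. The second is whether a non--flat arm can be PLvCC with a matrix $\Psi$ that is not periodic in the joint angles.

Branched chains, closed chains and floating bases are also open. With a floating base, flatness and partial linearizability already differ for a single body, so the two classes would have to be described separately.

\end{document}
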